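# A SHORT PROOF OF POLYNOMIAL-TIME AGGREGATION FOR INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kannan proved that a system $Ax=b$ of $m$ equations with nonnegative integer data can be replaced, in polynomial time, by one equation with the same nonnegative integer solutions. He used the multipliers $\lambda^{m+1}+\lambda^i$ for a large base $\lambda$. We prove his theorem, with the same multipliers, from one observation: a carry in base $\lambda$ lowers a digit sum. The proof needs no bound on the solutions, no estimate of a series and no coprime moduli. It applies to every integer base $\lambda\ge2$ that exceeds the entries of $b$, and for $m\ge3$ this condition cannot be relaxed to allow equality. We also give a self-contained proof of Kannan's companion theorem for coefficients of arbitrary sign, in which one variable is added and feasibility is preserved.

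Keywords: integer programming, aggregation, diophantine equations, knapsack problem, digit sum.

## Section 1. Introduction

We consider a system with integer data,

$$\sum_{j=1}^n A_{ij}x_j=b_i\quad(i=1,\dots,m),\qquad x_j\ge0\ \text{ integer}\quad(j=1,\dots,n).\tag{1.1}$$

To *aggregate* it is to find integer multipliers $u_1,\dots,u_m$ for which the single equation

$$(uA)\cdot x=u\cdot b\tag{1.2}$$

has exactly the same nonnegative integer solutions. The main theorem of Kannan [80] (his Theorems 2.1 and 2.2) says that, when $A$ and $b$ are nonnegative and nonzero, one may take

$$u_i=\lambda^{m+1}+\lambda^i,\qquad \lambda=3nm\|A\|\|b\|.$$

In particular, such systems can be aggregated in polynomial time.

Section 2 gives a one-paragraph proof of this theorem. It allows any integer $\lambda\ge2$ with $\lambda>\|b\|$, so the multipliers need not depend on $A$ or $n$. Section 3 treats data of arbitrary sign, where only feasibility is preserved. Neither section depends on a cited result.

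Aggregation goes back to Mathews [1896] and was developed for bounded integer programs by Bradley [71], among others. The proofs known to us that use powers of a base, such as those of Kannan [80] and Jansen, Ohnesorge, Pirotton and Tutas [25], take the base large enough to keep the equations from interfering with one another. A second group of proofs uses pairwise coprime moduli; see Elimam and Elmaghraby [85] and Poirion, Vu and Liberti [16]. We compare both methods with ours at the end of Section 2.

The fact that carrying lowers a digit sum is classical. Its closest earlier use that we know is Lemma 1 of Veselov [08]. He notes that $b$ is the unique minimizer of the coordinate sum among the nonnegative integer representations of a certain number in a mixed radix. He then puts this sum into the objective function as a penalty, and his single equation may have extra solutions. Our point is that Kannan's multipliers already store this sum in the top place, where it exposes every carry. The device resembles the check symbol of Berger [61] for detecting errors that all go in one direction.

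Further aggregation schemes for nonnegative integer-valued equations are given by Babayev and Glover [84], Babaev and Mardanov [95], and Glover and Babayev [95]. We have not had access to the full texts of these papers or of Elimam and Elmaghraby [85], and we claim no priority for the use of a small base.

Our notation is as follows, with $m,n\ge1$ throughout.

- $\mathbb Z_+^n$ is the set of $n$-vectors of nonnegative integers.
- $\|A\|$ is the largest absolute value of an entry of the matrix or vector $A$.
- $|y|$ is the sum of the entries of the nonnegative vector $y$.
- Polynomial time refers to the binary length of the data.

## Section 2. Aggregation of Problems with Nonnegative Coefficients by Carrying

All data in this section are nonnegative. The only arithmetic fact we use is the uniqueness of base-$\lambda$ notation. Call

$$z_1\lambda+z_2\lambda^2+\dots+z_{m+1}\lambda^{m+1}$$

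the *value* of a list $z\in\mathbb Z_+^{m+1}$. A list whose first $m$ entries are less than $\lambda$ is determined by its value: those entries are digits of the value, and $z_{m+1}$ is the quotient on division by $\lambda^{m+1}$.

**Theorem 2.1.** *Let $A$ be an $m\times n$ matrix and $b$ an $m$-vector, both with nonnegative integer entries. Let $\lambda\ge2$ be an integer with $\lambda>\|b\|$, and put $u_i=\lambda^{m+1}+\lambda^i$ for $i=1,\dots,m$. Then*

$$\{x\in\mathbb Z_+^n:\ (uA)\cdot x=u\cdot b\}=\{x\in\mathbb Z_+^n:\ Ax=b\}.$$

**Proof.** A solution of $Ax=b$ satisfies every combination of its equations. Conversely, let $x$ lie in the left-hand set and put $y=Ax\in\mathbb Z_+^m$. The equation $u\cdot y=u\cdot b$ says that the two lists

$$(y_1,\dots,y_m,|y|)\qquad\text{and}\qquad(b_1,\dots,b_m,|b|)$$

have the same value. Let $z$ start as the first list. As long as $z_i\ge\lambda$ for some $i\le m$, *carry*: subtract $\lambda$ from $z_i$ and add $1$ to $z_{i+1}$. A carry keeps the value and keeps the entries nonnegative. It strictly lowers $z_1+\dots+z_m$ and does not lower $z_{m+1}$. Hence the process stops, and by uniqueness of digits it stops at the second list. Now the difference

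$$z_{m+1}-(z_1+\dots+z_m)$$

is zero for both lists, yet every carry increases it. So no carry took place, and $y=b$. $\square$

If $A$ and $b$ are nonzero, then $\lambda=3nm\|A\|\|b\|$ satisfies the hypothesis, and we obtain Kannan's Theorem 2.1 exactly.

With $\lambda=\|b\|+2$ instead, each multiplier has $O(m\log\lambda)$ bits. The vectors $u$ and $uA$ and the number $u\cdot b$ are then computed by polynomially many additions and multiplications of integers of polynomial length. This gives his Theorem 2.2.

**Theorem 2.2.** *From an $m\times n$ matrix $A$ and an $m$-vector $b$ with nonnegative integer entries, one can compute in polynomial time positive integer multipliers $u$, depending only on $b$, such that (1.1) and (1.2) have the same solutions in $\mathbb Z_+^n$.*

The hypothesis $\lambda>\|b\|$ of Theorem 2.1 cannot be weakened to $\lambda\ge\|b\|$ when $m\ge3$. Indeed,

$$\lambda u_1+u_3=(\lambda+1)u_2 .$$

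So if $A$ is the identity matrix and $b=(\lambda,0,1,0,\dots,0)$, then $x=(0,\lambda+1,0,\dots,0)$ satisfies (1.2) but not (1.1).

The proof differs from the earlier ones in the following ways.

(1) Kannan's proof has four steps. It bounds $x$, deduces a bound on each residual $(Ax-b)_i$, estimates a geometric series to separate off the top place, and makes a second such estimate at the last violated equation. These steps serve to rule out carries in advance. We allow carries and observe that they would be detected, so none of the estimates is needed.

(2) Mathews's theorem combines two equations at a time. Kannan notes that it yields Theorem 2.2 by divide and conquer, which requires a recursion and an analysis of the growth of the coefficients. Here all equations are handled at once.

(3) The shortest form we know of the coprime method takes pairwise coprime integers $q_i>b_i$ and sets $u_i=\prod_{j\ne i}q_j$. From $u\cdot y=u\cdot b$, Euclid's lemma gives $y_i\equiv b_i\pmod{q_i}$, hence $y\ge b$, and hence $y=b$. This is also brief, but it needs a separate polynomial-time construction of the $q_i$, and it proves only Theorem 2.2. The carrying argument needs no auxiliary construction and no theory of divisibility, and it proves the explicit Theorem 2.1 as well.

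## Section 3. Reduction of General Problems to a Knapsack Equation

We now allow negative data and ask only that feasibility be preserved. The reduction is Kannan's. It rests on the existence of small solutions, which he quotes from Borosh and Treybig [76] and others. We include a proof so that the argument is complete. Its idea, a walk near a line segment followed by the pigeonhole principle, is known; compare Pottier [91] and Eisenbrand and Weismantel [20].

**Theorem 3.1.** *Let $A$ be an $m\times n$ integer matrix and $b$ an integer $m$-vector. Put $R=\|b\|+n\|A\|$ and $B=(2R+1)^m$. If (1.1) has a solution, then it has one with $\|x\|<B$.*

**Proof.** Take a solution $x$ with $|x|$ least, and suppose that $L=\|x\|\ge B$. For $k=0,\dots,L$, let $x^{(k)}$ be $kx/L$ with each entry rounded down. Then

$$0=x^{(0)}\le x^{(1)}\le\dots\le x^{(L)}=x.$$

These $L+1$ vectors are distinct, since a coordinate in which $x$ equals $L$ takes the value $k$ in $x^{(k)}$.

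Rounding changes each entry by less than $1$. So each entry of $Ax^{(k)}$ is within $n\|A\|$ of the corresponding entry of $kb/L$, and is therefore an integer in $[-R,R]$. There are only $B$ such vectors, so $Ax^{(k)}=Ax^{(l)}$ for some $k<l$. Then $x-x^{(l)}+x^{(k)}$ is a nonnegative integer solution with a smaller sum, a contradiction. $\square$

**Theorem 3.2.** *From an $m\times n$ integer matrix $A$ and an integer $m$-vector $b$, one can compute in polynomial time positive integers $a_1,\dots,a_n,s,t$ such that the equation*

$$a\cdot x+sy=t,\qquad x\in\mathbb Z_+^n,\ y\in\mathbb Z_+,\tag{3.1}$$

*is solvable if and only if (1.1) is. Moreover, every solution $(x,y)$ of (3.1) satisfies $Ax=b$.*

**Proof.** Take $B$ from Theorem 3.1. Put $N=nB$ and $K=1+\max(\|A\|,\|b\|)$, both of which have polynomial length. By Theorem 3.1, the system

$$Ax=b,\qquad |x|+y=N\tag{3.2}$$

has a nonnegative integer solution if and only if (1.1) has one. Add $K$ times the last equation to each of the others. The solutions do not change, and all coefficients and right-hand sides become positive. Theorem 2.2 now produces, in polynomial time, an equation (3.1) with positive data and the same nonnegative integer solutions as (3.2). $\square$

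## References

D. A. Babaev and S. S. Mardanov, "Sequential and simultaneous aggregation of Diophantine equations," Discrete Mathematics and Applications 5:4 (1995) 357–369.

D. A. Babayev and F. Glover, "Aggregation of nonnegative integer-valued equations," Discrete Applied Mathematics 8 (1984) 125–130.

J. M. Berger, "A note on error detection codes for asymmetric channels," Information and Control 4 (1961) 68–73.

I. Borosh and L. B. Treybig, "Bounds on positive integral solutions of linear Diophantine equations," Proceedings of the American Mathematical Society 55 (1976) 299–304.

G. H. Bradley, "Transformation of integer programs to knapsack problems," Discrete Mathematics 1:1 (1971) 29–45.

F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," ACM Transactions on Algorithms 16:1 (2020), Article 5.

A. A. Elimam and S. E. Elmaghraby, "On the reduction method for integer linear programs, II," Discrete Applied Mathematics 12 (1985) 241–260.

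F. Glover and D. A. Babayev, "New results for aggregating integer-valued equations," Annals of Operations Research 58 (1995) 227–242.

K. Jansen, F. Ohnesorge, L. Pirotton and M. Tutas, "The support of bin packing is exponential," arXiv:2512.02758 (2025).

R. Kannan, "Polynomial-time aggregation of integer programming problems," Memorandum UCB/ERL M80/2, University of California, Berkeley, January 1980. Journal version in Journal of the ACM 30:1 (1983) 133–145. Theorem numbers refer to the memorandum.

G. B. Mathews, "On the partition of numbers," Proceedings of the London Mathematical Society 28 (1896) 486–490.

P.-L. Poirion, Vu Khac Ky and L. Liberti, "On an optimal constraint aggregation method for integer programming and on an analytic expression of the number of integer points in a polytope," arXiv:1605.08742 (2016).

L. Pottier, "Minimal solutions of linear Diophantine systems: bounds and algorithms," in Rewriting Techniques and Applications, Lecture Notes in Computer Science 488, Springer-Verlag, 1991, 162–173.

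S. I. Veselov, "On reduction integer programs to knapsack problem," arXiv:0806.3853 (2008).
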